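# Entropy of a planted $K$-satisfiability cluster at the freezing transition: Collective freezing and continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster of a solution of a $K$-satisfiability ($K$-SAT) formula consists of the solutions that single-spin flips can reach from it. For a planted solution, the fraction of frozen variables in the cluster jumps at a freezing threshold. We ask whether the entropy of the cluster jumps as well. For the uniform planted ensemble and every $K\ge3$ we prove that it does not. At and above the threshold the entropy density converges to the Bethe value, and its limit from below is the Bethe value at the threshold.

The cause is a frustration effect, present in every planted ensemble with a positive density of doubly satisfied clauses. Just below the threshold almost every variable can be flipped individually, but the fraction of the future frozen core that can be flipped together tends to zero. Without such clauses continuity can fail: for planted $3$-SAT with one true literal per clause, the entropy density drops from above $0.25$ to below $0.2$.

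## I. Introduction

The solutions of a random $K$-SAT formula with many clauses fall into clusters [1, 2]. Two basic characteristics of a cluster are its entropy and its frozen variables, those which take the same value in all of its solutions. The whitening procedure [3] finds a core of frozen variables. For a planted solution this core appears discontinuously, and away from the threshold it accounts for almost all frozen variables [4, 5]. As the threshold is approached from below, the rearrangements needed to flip a variable grow without bound [6].

Li, Ma and Zhou [7] studied both characteristics for planted $3$-SAT. They found that about $72\%$ of the variables freeze at once, while the entropy computed by belief propagation (BP) shows no visible singularity. They cautioned that the state described by BP need not be the cluster defined by single flips. They also tested the white variables one at a time and saw no long-range frustration in planted clusters.

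This leaves a question about the cluster itself. Just below the threshold almost no variable is frozen, so the cluster might be far larger than the BP state and collapse when the core forms. Is the entropy of the true, connected cluster continuous at the freezing transition?

In this work we show that it is, for every $K\ge3$, when the clauses are drawn uniformly from those satisfied by the planted solution (Theorem 2). We also show that BP gives the exact entropy density of the connected cluster throughout the frozen phase of this ensemble. The main step (Theorem 1) holds in any planted ensemble with a positive density of doubly satisfied clauses, including the one simulated in Ref. [7]. It shows that planted clusters do contain long-range frustration, of a kind that tests on single variables cannot see. When every clause of a $3$-SAT formula has just one true literal, the entropy jumps (Proposition 3).

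The closest earlier result is due to Wang, Yin, Yu and Zhang [8]. For sufficiently large $K$ they proved that typical solutions of unplanted formulas are enclosed by linear energy barriers in an explicit interval below the rigidity threshold. Theorem 1 concerns planted solutions and gives no explicit interval. However, it covers every $K\ge3$ and arbitrarily weak frustration, and it shows that the mobile fraction of the future core vanishes at the threshold. Continuity of the entropy rests on this last property. Planted cluster sizes have been computed rigorously deep in the frozen phase, where the free variables split into small components (see Ref. [9] for colorings). Our calculation needs no such splitting.

Several tools are borrowed. The pruning of sets of flipped variables is related to the flippable sets of Ref. [5] and the auxiliary cores of Ref. [8]. Encoding a large set by a small seed follows Kleitman and Winston [10]. The entropy calculation uses the area argument of coding theory [11], the Bhattacharyya potential of Ref. [12], and a moment expansion as in Ref. [13].

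Section II defines the ensembles. Section III proves collective freezing, and Sec. IV analyzes the BP recursion. These are combined in Sec. V to obtain the entropy. We conclude in Sec. VI.

## II. Planted random $K$-SAT formulas and their whitening

Fix $K\ge3$ and put $d=K-1$. Choose $\sigma^*\in\{\pm1\}^N$ uniformly. The formula $F$ has $\lfloor\alpha N\rfloor$ independent clauses, each on a uniformly random $K$-tuple of distinct variables. With probability $\lambda_j/\alpha$ a clause has exactly $j$ true literals under $\sigma^*$, in random positions, where $\lambda_1+\dots+\lambda_K=\alpha$. We write $z=\lambda_1$.

For $K=3$ these are the formulas of Ref. [14], called type B in Ref. [7], with $(\lambda_1,\lambda_2,\lambda_3)=\alpha(3q_2,3q_1,q_0)$. The *uniform planted ensemble* has $\lambda_j=\alpha\binom Kj/(2^K-1)$. In this ensemble, $\sigma^*$ conditioned on $F$ is a uniformly random solution.

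Let $\mathcal C$ be the set of solutions joined to $\sigma^*$ by single flips through solutions. "With high probability" refers to $N\to\infty$ at fixed parameters. Two variables are at distance one if they share a clause.

A clause is *critical* for a solution if it has exactly one true literal. The variable of that literal is its *head*, and the other $d$ variables are its *tails*. The critical clauses *of* a variable are those it heads. Let $V_0$ be the set of all variables, and let $V_{T+1}$ be the set of heads of critical clauses with all tails in $V_T$. Thus $V_T$ is the nonwhite set after $T$ rounds of whitening. The core $V_\infty$ is frozen, since the first of its variables to flip would violate a clause.

The formula converges locally to a Poisson tree. Hence, for $\sigma^*$,

$$
\frac{|V_T|}{N}\to1-f^{\circ T}(0)\quad\text{in probability},\qquad f(\omega)=e^{-z(1-\omega)^d}. \tag{1}
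$$

Let $w(z)$ be the least fixed point of $f$, and put $\rho(z)=1-w(z)$. Then $\rho>0$ exactly when

$$
z\ge z_K=\min_{y>0}\frac{y}{(1-e^{-y})^d}.
$$

The unique minimizer $y_K>1$ solves $e^y-1=dy$. For $z\ge z_K$ the number $y=z\rho^d$ satisfies

$$
y\ge y_K,\qquad w=e^{-y},\qquad f'(w)=zd\rho^{d-1}w=\frac{dy}{e^y-1}\le1, \tag{2}
$$

and $f'(w)=1$ exactly at $z=z_K$. Write $\rho_K=\rho(z_K)$. For $K=3$ one has $z_3\approx2.4554$ and $\rho_3\approx0.7153$.

It is convenient to use a Poisson version of the ensemble. Clauses with $j$ true literals then occur with intensity $\lambda_jN^{-d}$ on each ordered $K$-tuple, with the true literals first and repeated variables allowed. Our ensemble is recovered by conditioning on an event of probability $\Omega(N^{-1/2})$, so exponentially unlikely events remain so.

We shall use the following *exposure principle*. Suppose some slots are filled independently, each by a uniform variable from a prescribed class, the classes being disjoint. Query the variables in an adaptive order, each query revealing the slots that hold that variable. Replace every variable by its rank in the query order within its class. By symmetry among the unqueried variables, the ranks in the slots are again independent and uniform.

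In the Poisson version it follows that

$$
\#\{x:\text{ every critical clause of }x\text{ has a tail among the first }n\text{ queried}\}\sim\mathrm{Bin}\bigl(N,f(n/N)\bigr). \tag{3}
$$

If white variables are queried as they appear, whitening stops when this count first equals $n$. So for $z>z_K$ the core has $(\rho+o(1))N$ variables with high probability.

A variable outside $V_T$ whose neighborhood of radius $T+1$ is a tree is unfrozen. Indeed, choose recursively an earlier whitened tail in each of its critical clauses, and flip the resulting tree from the leaves upward [5]. The frozen fraction therefore tends to $\rho(z)$ for all $z\ne z_K$. It jumps from $0$ to $\rho_K$.

## III. Freezing of variables near the threshold: A collective mechanism

**Theorem 1.** *Fix $K\ge3$ and $b,\delta>0$. There are an integer $T$ and numbers $\varepsilon,c>0$ such that, if $|z-z_K|\le\varepsilon$ and $\lambda_2\ge b$, the following holds with high probability. The set $V_T$ of $\sigma^*$ has at least $\rho_KN$ elements. Every configuration reachable from $\sigma^*$ by single flips, without ever violating more than $cN$ clauses, differs from $\sigma^*$ on at most $\delta N$ variables of $V_T$.*

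The idea is that flipping many late-whitened variables requires many long chains of flips. These chains force a much larger set of early-whitened variables to flip, and that set violates doubly satisfied clauses.

In this section $w$ and $\rho$ take their values at $z_K$. At that point $f(\omega)>\omega$ on $[0,w)$, and

$$
2B:=f''(w)=\frac1w\Bigl(1-\frac{d-1}{d\,y_K}\Bigr)>0 .
$$

Take a small constant $\mu$, assume $|z-z_K|\le\mu^3$, and set

$$
\ell=\mu^{-0.99},\quad k=\mu^{3.7}N,\quad g=\mu^{3.1}N,\quad a=\mu^{1.8}N,\quad u=\mu^{1.6}N .
$$

We ignore rounding and work in the Poisson version. Asymptotic notation in this section refers to $\mu\to0$, with constants depending on $K$ and $b$. Each probabilistic assertion fails with probability exponentially small in $N$, for fixed small $\mu$. For fixed $j\ge1$ there are at most $\mu^{-4jk}$ sets of at most $jk$ variables.

### A. A core with a thin boundary

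Hold each variable independently with probability $\pi=\Theta(\mu^2)$, chosen so that $(1-\pi)f(w-\mu)=w-\mu$. Run whitening to completion without whitening held variables. Let $W$ be the white set and $U_0$ its complement.

Now release the held variables and run $\ell$ more rounds. That is, let $U_{t+1}$ be the set of heads of critical clauses with all tails in $U_t$. Put

$$
L_t=U_{t-1}\setminus U_t,\qquad U=U_\ell,\qquad \omega_t=1-|U_t|/N .
$$

Note that $U\subseteq V_\ell$.

Query $W,L_1,L_2,\dots$ in turn. The counts (3), and their analogues for unheld variables, all lie within $\mu^6N$ of their means. The first zero of $(1-\pi)f(\omega)-\omega$ is $w-\mu$, where the slope is $-(2B+o(1))\mu$. Hence $\omega_0=w-\mu+O(\mu^5)$ and $\omega_{t+1}=f(\omega_t)+O(\mu^6)$. Since $\ell\mu^2=o(\mu)$, throughout the $\ell$ rounds

$$
\omega_t=w-\mu+o(\mu),\qquad |L_t|=(B+o(1))\mu^2N,\qquad \frac{|L_{t+1}|}{|L_t|}=1-(2B+o(1))\mu. \tag{4}
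$$

We need the conditional law given $W$. A specified set of size $n$ equals $W$ exactly when three independent events occur:

1. Each member is unheld and has no critical clause with all tails outside the set.
2. Each nonmember is held or has such a clause.
3. The set is completely whitened under the critical clauses whose head and at least one tail lie in it.

Let $Q_n$ be the probability of the third event. Summing the probability of the first two over all sets of size $n$ gives a binomial probability. Thus $\mathbb P(|W|=n)\le Q_n$, and we may assume $Q_{|W|}\ge e^{-k}$.

From now on condition on $W,L_1,\dots,L_\ell$, satisfying this bound and (4). The critical clauses with a tail in $W$ are independent of those without. At the price of a factor $e^k$ in probabilities, they may be treated as unconditioned Poisson clauses.

We next *keep* some of the critical clauses with all tails in $U_0$.

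- A variable in $L_1$ keeps none.
- A variable in $L_t$, $t\ge2$, keeps one random clause with all tails in $U_{t-2}$. Its tail tuple is uniform on $U_{t-2}^d\setminus U_{t-1}^d$.
- A variable in $U$ has a Poisson number of clauses with all tails in $U_{\ell-1}$, of parameter $\kappa=z(1-\omega_{\ell-1})^d$, conditioned to be positive. It keeps two at random, or one if it has only one.

The kept clauses of different variables are independent. Call a variable *single* or *double* if it keeps one or two clauses, respectively. Let $p(x,v)$ be the probability that $x$ is single and $v$ is a tail of its kept clause. Then

$$
\sum_xp(x,v)\le\beta:=1-B\mu\qquad\text{for every }v\in U_0. \tag{5}
$$

To check this, suppose first that $v\in L_t$ with $t<\ell$. The heads in $L_{t+1}$ contribute at most $(1+O(\mu^2))|L_{t+1}|/|L_t|$. If instead $v\in U_{\ell-1}$, the heads in $U$ contribute at most

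$$
|U|\,\frac{\kappa}{e^\kappa-1}\,\frac d{|U_{\ell-1}|}=f'(\omega_{\ell-1})+O(\mu^6).
$$

Both bounds equal $1-(2B+o(1))\mu$. Every other possible head lies in some $L_j$ and contributes $O(1/N)$, for a total of $O(\ell\mu^2)=o(\mu)$. This proves (5).

### B. Small seeds have small closures

A set *covers* $x\in U_1$ if it contains a tail of every kept clause of $x$. For $Y\subseteq U_0$, let $\mathrm{cl}(Y)$ be the smallest superset of $Y$ that contains every variable it covers.

**Lemma 1.** *For every $Y\subseteq U_0$ with $|Y|\le200k$, the set $\mathrm{cl}(Y)$ has fewer than $u$ elements, of which at most $g$ are double.*

*Proof.* Fix $Y$. Query $Y$, then the other variables of $\mathrm{cl}(Y)$ as they become covered, and then the rest. Let $D$ consist of the first $u$ variables queried. Apply the exposure principle with classes $L_1,\dots,L_\ell,U$. In ranks, $D$ is one of at most $(N+1)^{\ell+1}$ unions of initial segments. Up to this factor we may treat $D$ as fixed.

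Different variables are then covered independently. By (5), the expected number of covered single variables is at most $\beta u$. For double variables it is $O(u^2/N)=O(\mu^{3.2}N)$. Chernoff's bound shows that, except with probability $e^{-\Omega(\mu^{3.6}N)}$, the set $D$ covers fewer than $u-200k$ variables and at most $g/2$ double ones.

If $|\mathrm{cl}(Y)|\ge u$, then $D$ covers all of $D\setminus Y$, contrary to the first bound. So $\mathrm{cl}(Y)\subseteq D$, and $\mathrm{cl}(Y)$ has at most $g/2+200k\le g$ double variables. A union bound over the at most $\mu^{-800k}$ sets $Y$ finishes the proof. ∎

A *pointer* is a choice of one tail in a kept clause. We follow pointers from a single variable through its unique kept clause.

**Lemma 2.** *The following hold for all choices of pointers.*

*(a) There are fewer than $k$ disjoint pointer cycles of single variables.*

*(b) Let $|X|\le3k$, and let $M$ be a set of at most $g$ double variables outside $X$. Suppose that from each kept clause of $M$, pointers lead through single variables outside $X$ to an element of $X\cup M$. If every element of $M$ is reached in this way, then $|M|\le150k$.*

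*Proof.* (a) By (5), the expected number of possible cycles of length $j$ is at most $N\beta^{j-1}\max p$. The sum over $j$ is some $\Gamma=O(\mu^{-3})$. Disjoint cycles are independent, so $k$ of them exist with probability at most $\Gamma^k/k!$.

(b) Put $j=|M|$. The pointer paths form a forest. Its roots are $X\cup M$, its $2j$ labelled leaves are the kept clauses of $M$, and its internal vertices are distinct single variables. Each leaf has a prescribed parent among its tails with probability $O(1/N)$. Summing over the identities of the internal vertices, starting next to the leaves, gives a factor at most $\beta$ for each of them.

With weight $\beta$ per internal vertex, the exponential generating function of a subtree satisfies

$$
\mathcal A(x)=x+\beta\bigl(e^{\mathcal A(x)}-1\bigr).
$$

At $x=B^2\mu^2/4$ the right side, as a function of $\mathcal A$, maps $[0,B\mu/2]$ into itself. Hence $\mathcal A(x)\le B\mu/2$. A root in $X$ contributes $e^{\mathcal A}\le e$. A root in $M$ must have a child and contributes $e^{\mathcal A}-1\le B\mu$. For given $X$, the expected number of structures is therefore at most

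$$
\frac{N^j}{j!}\Bigl(\frac{O(1)}N\Bigr)^{2j}(2j)!\,x^{-2j}(B\mu)^je^{3k}\le e^{3k}\Bigl(\frac{O(j)}{\mu^3N}\Bigr)^j\le e^{3k}\mu^{0.09j},
$$

using $j\le g$. The sum over $j>150k$ and the at most $\mu^{-12k}$ sets $X$ is exponentially small. ∎

### C. Long chains are frustrated

Identify a configuration with the set $S$ of variables on which it differs from $\sigma^*$. A *chain* is a sequence of $\ell$ distinct variables in which each variable but the last is single and has the next as a tail of its kept clause.

**Lemma 3.** *Suppose $S$ violates at most $k$ clauses, and $S\cap U\subseteq\mathrm{cl}(Y)$ for some $Y\subseteq U_0$ with $|Y|\le200k$. Then $S$ does not contain $k$ disjoint chains.*

*Proof.* By (5), the expected number of families of $k$ disjoint chains is at most $\binom Nk$. By Markov's inequality we may assume there are at most $\mu^{-5k}$ such families. Condition on kept clauses for which this bound and Lemma 1 hold.

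Fix a family, with vertex set $P$ of size $k\ell=\mu^{2.71}N$. Fix also $Y$ and a set $X_0$ of at most $k$ variables. There are $\mu^{-O(k)}$ such triples. Put $U^-=U\setminus\mathrm{cl}(Y)$, so that $|U^-|=(\rho+O(\mu))N$.

For $x\in(P\cup W)\setminus X_0$ and $v\in W$, draw an arrow $x\to v$ if some critical clause of $x$ has $v$ as one tail and its other tails in $U^-$. At the price of the factor $e^k$, these arrows are independent. Each has probability $1-e^{-r}$, where

$$
r=\frac{zd}N\Bigl(\frac{|U^-|}N\Bigr)^{d-1},\qquad r|W|=1+O(\mu)
$$

by (2). Let $A\subseteq W$ be the set reached from $P$ by arrows.

Explore the arrows one source at a time, continuing with independent dummy sources after the exploration ends. The number of variables hit by the first $n$ sources is $\mathrm{Bin}(|W|,1-e^{-rn})$. For $n\le2a$ its mean is $n+O(\mu a)=n+o(|P|)$.

If $|A|<a$, the exploration ends at some $n\le2a$, having hit only $|A|\le n-|P|+k$ variables. By Chernoff's bound this has probability

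$$
e^{-\Omega(|P|^2/a)}=e^{-\Omega(\mu^{3.62}N)} .
$$

Now suppose $|A|\ge a$. Consider the clauses with exactly two true literals under $\sigma^*$, both on variables of $A$, and all other variables in $U^-$. Their number is Poisson with mean $\Omega(a^2/N)=\Omega(\mu^{3.6}N)$. It exceeds $k$ except with probability $e^{-\Omega(\mu^{3.6}N)}$. Both estimates survive multiplication by $e^k\mu^{-O(k)}$, so they hold for every triple.

Finally, suppose $S$ contains $k$ disjoint chains. Take these as the family, and let $X_0$ be the set of heads of critical clauses violated by $S$. Since $S\cap U^-=\emptyset$, every arrow starting in $S$ ends in $S$. Hence $A\subseteq S$, and $S$ violates all the clauses of the preceding paragraph. There are more than $k$ of them, a contradiction. ∎

### D. Proof of Theorem 1

Follow a single-flip path from $S=\emptyset$ that never violates more than $k$ clauses. We show by induction that at every step

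$$
S\cap U\subseteq\mathrm{cl}(Y)\quad\text{for some }Y\subseteq U_0\text{ with }|Y|\le153k. \tag{6}
$$

Initially take $Y=\emptyset$. After a flip, the inclusion is restored by adding at most one variable to $Y$. So Lemmas 1 and 3 apply to the new $S$, and it remains to find a seed of size at most $153k$.

Let $X_0\subseteq U_0$ consist of the heads of violated kept clauses. Each kept clause of a variable in $S\setminus X_0$ has a tail in $S$; choose one as its pointer. From each variable of $S\cap U_{\ell-1}$, follow pointers as long as the current variable is single and outside $X_0$. The walk ends in $X_0$, ends at a double variable, ends in $L_1$, or enters a cycle.

The cycles are disjoint. Let $X_1$ contain one variable from each, so that $|X_1|<k$ by Lemma 2(a).

Let $X_2$ be the set of endpoints in $L_1$. A pointer from $U$ lands in $U_{\ell-1}$, and a pointer from $L_t$ lands in $U_{t-2}$. A walk ending in $L_1$ therefore visits all of $L_\ell,\dots,L_1$ and contains a chain. Walks with different endpoints are disjoint, so $|X_2|<k$ by Lemma 3.

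Put $X=X_0\cup X_1\cup X_2$, and let $M_0$ be the set of double variables in $S\setminus X$. Lemma 1 gives $|M_0|\le g$. Every walk meets $X\cup M_0$, and we stop it at the first meeting. In particular, each kept clause of $M_0$ leads to an element of $X\cup M_0$.

Repeatedly delete from $M_0$ a variable to which no clause of a remaining variable leads. The final set $M$ satisfies the hypotheses of Lemma 2(b), so $|M|\le150k$. The clauses of a deleted variable lead to $X\cup M$ or to variables deleted later. Restoring the deleted variables in reverse order shows that $M_0\subseteq\mathrm{cl}(X\cup M)$. Following the walks backward gives $S\cap U\subseteq\mathrm{cl}(X\cup M)$. This proves (6).

Lemma 1 now gives $|S\cap U|<u$ along the whole path. By (1), choose $T$ so that $|V_T|\le(\rho_K+\delta/2)N$ with high probability for all $z$ near $z_K$. Then take $\mu$ small, with $\ell\ge T$ and $u\le\delta N/2$. We have $U\subseteq V_T$, and $|U|\ge\rho_KN$ by (4). Hence $|S\cap V_T|\le\delta N$. The theorem follows with $\varepsilon=\mu^3$ and $c=\mu^{3.7}$. ∎

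## IV. The belief-propagation recursion in the frozen phase

From here through the proof of Theorem 2 we use the uniform planted ensemble, so that $z=K\alpha/(2^K-1)$. The symbols $w$ and $\rho$ again mean $w(z)$ and $\rho(z)$.

### A. Iterative equations

The local limit of $(F,\sigma^*)$ is a tree with independent uniform spins. Each variable has a Poisson$(K\alpha)$ number of child clauses. Each of these has $d$ child variables and a sign pattern uniform among the satisfied ones.

We describe an observation of a spin by the law $\nu$ of the posterior probability $m$ that a given literal on it is false. All our laws are invariant under $m\mapsto1-m$. Exact observation has the law $\nu^*$, uniform on $\{0,1\}$. Write $\nu\preceq\nu'$ if $\nu$ is obtained from $\nu'$ by discarding information. Equivalently, every continuous convex function has at least as large a mean under $\nu'$ as under $\nu$.

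Suppose the root's clauses are known and its child variables are observed independently with law $\nu$. For a child clause $e$, let $\Pi_e=m_1\cdots m_d$ be the probability, given these observations, that its child literals are all false. The BP rule gives the root value $\sigma$ the weight

$$
\mathcal W(\sigma)=\prod_{e\text{ not satisfied by }\sigma}(1-\Pi_e).
$$

Call the resulting posterior law $\mathcal T_0\nu$. If the root is also revealed with probability $t$, the law is

$$
\mathcal T_t\nu=(1-t)\mathcal T_0\nu+t\nu^* .
$$

This map is weakly continuous in $(\nu,t,z)$ and increasing, for $\preceq$, in each argument. Therefore $\mathcal T_t^R\nu^*$ decreases to a fixed point $\nu_t$ as $R\to\infty$. The law $\nu_0$ is the one reached by BP from the fully polarized initial condition of Ref. [7].

With $H_2$ the binary entropy in nats, define

$$
h(\nu)=\mathbb E_\nu H_2(m),\qquad Z(\nu)=\mathbb E_\nu\,2\sqrt{m(1-m)},\qquad s(z)=\int_0^1h(\mathcal T_0\nu_t)\,dt. \tag{7}
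$$

The function $s$ is nonincreasing. The second derivative of $2\sqrt{m(1-m)}$ is $-\frac12[m(1-m)]^{-3/2}\le H_2''(m)$. Consequently

$$
0\le h(\nu)-h(\nu')\le Z(\nu)-Z(\nu')\qquad\text{if }\nu\preceq\nu'. \tag{8}
$$

### B. Contraction once the core is known

**Lemma 4.** *Let $z\ge z_K$, and let $\nu\preceq\nu'$ both give mass at least $\rho$ to $\{0,1\}$. Then so do their images under $\mathcal T_t$, and*

$$
Z(\mathcal T_t\nu)-Z(\mathcal T_t\nu')\le\theta\,[Z(\nu)-Z(\nu')],\qquad\theta=e^{-w/12}<1 .
$$

*Proof.* It suffices to take $t=0$. For each sign of the root literal, the vectors $(m_1,\dots,m_d)$ of the child clauses form a Poisson process. Its intensity is $z2^d\nu^{\otimes d}$ if that literal is true, and $(1-\Pi)z2^d\nu^{\otimes d}$ if it is false.

A clause with $\Pi=1$ determines the root. One occurs with probability at least $1-e^{-z\rho^d}=\rho$, which proves the first claim.

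The quantity $Z$ is the Bhattacharyya coefficient between the laws of the observation under the two spin values. For Poisson processes of intensities $\Lambda,\Lambda'$ this coefficient is $\exp[-\frac12\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2]$. Hence

$$
Z(\mathcal T_0\nu)=e^{-z\Psi_d},\qquad\Psi_j=2^j\,\mathbb E_\nu\psi(m_1\cdots m_j),\qquad\psi(x)=(1-\sqrt{1-x})^2. \tag{9}
$$

For $x\in[0,1]$, divide the second derivative in $m$ of $\frac12[\psi(xm)+\psi(x(1-m))]$ by $\frac12[m(1-m)]^{-3/2}$. The quotient is

$$
\frac{x^2}2\left[\Bigl(\frac{m(1-m)}{1-xm}\Bigr)^{3/2}+\Bigl(\frac{m(1-m)}{1-x(1-m)}\Bigr)^{3/2}\right].
$$

For $x=1$ it is at most $1/2$. In general, the Cauchy–Schwarz inequality gives

$$
\frac{1-xm}{m(1-m)}=\frac1m+\frac{1-x}{1-m}\ge(1+\sqrt{1-x})^2,
$$

so the quotient is at most $x^2(1+\sqrt{1-x})^{-3}\le\psi(x)$. Put $\chi(1)=1/2$, and $\chi(x)=\psi(x)$ for $x<1$. Symmetry and the convex order yield

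$$
\int\psi(xm)\,(\nu'-\nu)(dm)\le\chi(x)\,[Z(\nu)-Z(\nu')]. \tag{10}
$$

Differentiate (9) along $\nu^\gamma=(1-\gamma)\nu+\gamma\nu'$. By (10), it is enough to show that for each $\gamma\in[0,1]$

$$
zd\,e^{-z\Psi_d}\,2^d\,\mathbb E\chi(m_1\cdots m_{d-1})\le\theta, \tag{11}
$$

with all means taken under $\nu^\gamma$.

Write $\nu^\gamma=\rho\nu^*+w\tilde\nu$ and $\phi_i=2^i\,\mathbb E_{\tilde\nu}\psi(m_1\cdots m_i)$, so that $\phi_0=1$. Then

$$
\Psi_j=\sum_i\binom ji\rho^{j-i}w^i\phi_i .
$$

Define $\eta$ by $\Psi_{d-1}=\rho^{d-1}(1+\eta)$. Separating the term $i=0$, and using $\binom di\ge\frac d{d-1}\binom{d-1}i$ for $i\ge1$, we get

$$
2^d\,\mathbb E\chi\le\rho^{d-1}(1+2\eta),\qquad\Psi_d\ge\rho^d\Bigl(1+\frac{d\eta}{d-1}\Bigr).
$$

By (2), the left side of (11) is at most $(1+2\eta)\exp[-yd\eta/(d-1)]$.

Now $y_Kd/(d-1)\ge5/2$. This is equivalent to $e^{5(d-1)/(2d)}-1\le5(d-1)/2$, which is checked directly for $2\le d\le5$ and follows from $e^{5/2}<13$ for $d\ge6$. So the left side of (11) is at most $e^{-\eta/2}$. Finally, Jensen's inequality gives $\eta\ge w\phi_1\ge2w\psi(1/2)\ge w/6$. ∎

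Put

$$
s_R(z)=\int_0^1h(\mathcal T_0\mathcal T_t^{R-1}\nu^*)\,dt .
$$

These continuous functions increase to $s$. For $z\ge z_K$, Lemma 4 and (8) give $s-s_R\le\theta^R$. Hence $s$ is continuous on $[z_K,\infty)$.

### C. The Bethe entropy

In the notation of Ref. [7], a variable contributes $\Delta S_i=\ln[\mathcal W(+1)+\mathcal W(-1)]$ and a clause contributes $\Delta S_a=\ln(1-m_1\cdots m_K)$. At a fixed point each edge term equals the corresponding clause term. The Bethe entropy density is thus $\mathbb E\Delta S_i-(K-1)\alpha\,\mathbb E\Delta S_a$.

**Lemma 5.** *For $z\ge z_K$, the Bethe entropy density at $\nu_0$ equals $s(z)$.*

*Proof.* For a planted clause whose variables are observed with laws $\nu^{(1)},\dots,\nu^{(K)}$, the mean of $-\Delta S_a$ is the multilinear form

$$
I(\nu^{(1)},\dots,\nu^{(K)})=\frac{\mathbb E[-(1-\Pi)\ln(1-\Pi)]}{1-2^{-K}},\qquad\Pi=m_1\cdots m_K .
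$$

Let $G_t(\nu)$ be the mean of $\Delta S_i$ when, with probability $t$, only the weight of the planted spin is retained. Then $G_t(\nu)=G_0(\nu)-t\,h(\mathcal T_0\nu)$. Put

$$
\Phi_t(\nu)=G_t(\nu)+(K-1)\alpha\,I(\nu,\dots,\nu).
$$

The Bethe value is $\Phi_0(\nu_0)$, and $\Phi_1(\nu_1)=0$ because $\nu_1=\nu^*$.

Take $t<t'$ and interpolate linearly from $\nu_t$ to $\nu_{t'}$ by $\nu^\gamma$. Adding a clause at the root changes $\Delta S_i$ by that clause's $\Delta S_a$, with the root observed according to $\mathcal T_t\nu^\gamma$. Differentiating the Poisson intensity therefore gives

$$
\frac{\partial}{\partial\gamma}\Phi_t(\nu^\gamma)=K(K-1)\alpha\,I(\nu^\gamma-\mathcal T_t\nu^\gamma,\ \nu_{t'}-\nu_t,\ \nu^\gamma,\dots,\nu^\gamma).
$$

Both $\nu^\gamma$ and $\mathcal T_t\nu^\gamma$ lie between $\nu_t$ and $\nu_{t'}$. Let $\Delta_n\ge0$ be the increase of the $n$th moment from $\nu_t$ to $\nu_{t'}$; note that $\Delta_1=0$. From $-(1-x)\ln(1-x)=x-\sum_{n\ge2}x^n/[n(n-1)]$ we obtain

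$$
\Phi_{t'}(\nu_{t'})-\Phi_t(\nu_t)=-(t'-t)\,h(\mathcal T_0\nu_{t'})+O\Bigl(\sum_{n\ge2}\frac{\Delta_n^2}{n(n-1)}\Bigr).
$$

Lemma 4 gives $Z(\nu_t)-Z(\nu_{t'})\le(t'-t)/(1-\theta)$. Comparing second derivatives as in (8) shows that each moment of $\nu_t$ is Lipschitz in $t$. Each moment is also monotone and bounded by $1$. Sum the last display over a partition of $[0,1]$ and let the mesh tend to zero. The errors vanish by dominated convergence, which leaves $\Phi_0(\nu_0)=s(z)$. ∎

## V. Entropy of the cluster of a planted solution

**Theorem 2.** *Fix $K\ge3$ and consider the uniform planted ensemble.*

*(a) For every $z\ge z_K$, the entropy density $N^{-1}\ln|\mathcal C|$ converges in probability to the Bethe value $s(z)$, which is continuous on $[z_K,\infty)$.*

*(b) The entropy density has the same limit at the threshold from the unfrozen side:*

$$
\lim_{z\uparrow z_K}\ \limsup_{N\to\infty}\ \mathbb E\,\Bigl|\frac1N\ln|\mathcal C|-s(z_K)\Bigr|=0 .
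$$

*Proof.* Given $(F,\mathcal C)$, the planted solution is uniform in $\mathcal C$. Hence $\mathbb E\ln|\mathcal C|$ equals the conditional Shannon entropy $H(\sigma^*\mid F,\mathcal C)$.

Revealing the variables at independent uniform times gives a chain rule. For any random configuration $\sigma$ and any data $\mathcal D$,

$$
H(\sigma\mid\mathcal D)=\sum_i\int_0^1H(\sigma_i\mid\mathcal D,\sigma_{P_t\setminus i})\,dt, \tag{12}
$$

where the known set $P_t$ contains each variable independently with probability $t$.

*Lower bound, for every $z$.* Suppose the ball of radius $R$ around $i$ is a tree. Then two solutions that differ only at distance less than $R$ from $i$ lie in the same cluster. To see this, suppose no variable of their disagreement set can be flipped in the first solution. Each such variable then heads a critical clause, which must contain another variable of the set. Following these clauses produces a cycle in the ball. So some variable can be flipped, and we proceed by induction.

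Apply (12) to a uniform element of a fixed cluster. In the $i$th term, condition further on all spins at distance at least $R$ from $i$, which can only lower the entropy. If the ball is a tree, the remaining spins are uniform over all satisfying completions, by the preceding paragraph. Otherwise bound the term below by $0$. This gives

$$
\ln|\mathcal C|\ge\mathbb E[\Sigma_R\mid F,\mathcal C],
$$

where $\Sigma_R$ is a sum over $i$ of bounded functions of the radius-$R$ ball in $(F,\sigma^*)$. Local convergence gives $\Sigma_R/N\to s_R(z)$ in $L^1$. Letting $R\to\infty$, we find that with high probability

$$
N^{-1}\ln|\mathcal C|\ge s(z)-o(1). \tag{13}
$$

*The cluster nearly determines the nonwhite pattern.* Fix $z_0\ge z_K$ and a small $\delta>0$, and put $\rho=\rho(z_0)$. Call $z$ *admissible* if $z=z_0$, or if $z_0=z_K$ and $z$ is sufficiently close to $z_K$.

Choose $T$ with $1-f^{\circ T}(0)<\rho+\delta$ for admissible $z$. For a solution $\sigma$, let $\xi(\sigma)\in\{\pm1,*\}^N$ agree with $\sigma$ on its set $V_T(\sigma)$ and equal $*$ elsewhere. Let $\sigma'$ be an independent uniform element of $\mathcal C$. Then $(F,\sigma')$ has the same law as $(F,\sigma^*)$.

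We claim that, for admissible $z$, the patterns $\xi(\sigma^*)$ and $\xi(\sigma')$ share on average at least $(\rho-2\delta-o(1))N$ entries other than $*$. For $z_0>z_K$, the frozen core supplies these entries.

For $z_0=z_K$, apply Theorem 1 with a tolerance $\delta'$, and call the resulting number of rounds $T'$. With high probability the set $D$ of variables in $V_{T'}(\sigma^*)$ on which the two solutions differ has size at most $\delta'N$. Ball sizes have bounded second moments. By the Cauchy–Schwarz inequality, for small $\delta'$ at most $(\delta+o(1))N$ variables on average lie within distance $T$ of $D$.

Let $x\in V_{T'+T}(\sigma^*)$ be farther than $T$ from $D$. The first $T$ generations of critical clauses supporting $x$ lie within $V_{T'}(\sigma^*)\setminus D$. They are therefore critical for $\sigma'$ too, so $x\in V_T(\sigma')$ with the same spin. By (1), $|V_{T'+T}(\sigma^*)|\ge(\rho-\delta)N$ with high probability for admissible $z$. This proves the claim.

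The two patterns thus differ on average in at most $(6\delta+o(1))N$ places. Since $\sigma'$ is independent of $\sigma^*$ given $(F,\mathcal C)$, Fano's inequality gives

$$
H(\xi(\sigma^*)\mid F,\mathcal C)\le H(\xi(\sigma^*)\mid\xi(\sigma'))\le N\,[H_2(6\delta)+6\delta\ln2+o(1)]. \tag{14}
$$

*Upper bound.* Apply (12) to $\sigma^*$ with $\mathcal D=(F,\xi(\sigma^*))$. In the $i$th term retain only the signed ball of radius $R$, the revealed spins in its interior, and one observation for each boundary variable $v$. The observation records whether $v$ has a child clause whose other variables all belong to $V_T(\sigma^*)$ and carry false literals. If so, it also records the forced spin of $v$. This is a function of $\mathcal D$.

Suppose the ball of radius $R+T+1$ is a tree. Such a child clause is headed by $v$, so the whitening of its tails depends only on their own subtrees. In the local limit these observations therefore reveal the boundary spins independently, each with probability $1-f^{\circ(T+1)}(0)$. Call the law of this observation $\bar\nu$. Discarding information raises entropy, so

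$$
\limsup_N\frac1NH(\sigma^*\mid F,\xi(\sigma^*))\le\int_0^1h(\mathcal T_0\mathcal T_t^{R-1}\bar\nu)\,dt. \tag{15}
$$

At $z=z_0$ the law $\bar\nu$ gives mass at least $\rho$ to $\{0,1\}$. By Lemma 4 and (8), the right side of (15) is then at most $s_R(z_0)+\theta^R\le s(z_0)+\theta^R$. For fixed $R$ and $T$ it is continuous in $z$. Choose $R$ with $\theta^R<\delta$ and add (14). For admissible $z$,

$$
\limsup_N\frac1N\mathbb E\ln|\mathcal C|\le s(z_0)+\delta+H_2(6\delta)+6\delta\ln2. \tag{16}
$$

Since $\delta$ is arbitrary, (13) and (16) at $z=z_0$ prove (a). For $z<z_K$ we have $s(z)\ge s(z_K)$, so (13) and (16) with $z_0=z_K$ prove (b). ∎

For $z>z_K$ the upper bound applies unchanged to the larger set of all solutions that have the same core, and the same core spins, as $\sigma^*$. The connected cluster and the whitening-core cluster, distinguished in Ref. [15], therefore have the same entropy density in this ensemble.

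The next result shows that the frustration of Sec. III is needed.

**Proposition 3.** *Let $K=3$ and $\lambda_2=\lambda_3=0$. With high probability, $N^{-1}\ln|\mathcal C|>0.25$ if $0<z<z_3$, and $N^{-1}\ln|\mathcal C|<0.2$ if $z>z_3$.*

*Proof.* Above the threshold the core is frozen, and $(1-\rho_3)\ln2<0.198$.

Below the threshold the core has $o(N)$ variables. All clauses are critical for $\sigma^*$, so flipping the white variables in their whitening order is a path of solutions.

Join the two tails of each clause by an edge. This is a random graph of mean degree $2z$, in which the greedy algorithm finds an independent set of asymptotic density $\ln(1+2z)/(2z)>0.361$ [16]. Remove from this set the core and its neighbors, which are $o(N)$ variables.

Any subset of what remains can be flipped back, one variable at a time. Indeed, a clause with both tails unflipped then has both tails in the core, so its head is in the core and satisfies it. Hence $|\mathcal C|\ge2^{0.361N}$, and $0.361\ln2>0.25$. ∎

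## VI. Conclusion

In the uniform planted $K$-SAT ensemble, for every $K\ge3$, the frozen fraction of the planted cluster jumps at the freezing threshold while its entropy density is continuous. Doubly satisfied clauses already prevent the variables of the future core from moving together, so freezing them individually removes almost no entropy per variable. For $3$-SAT with critical clauses only, the core forms at the same threshold and has the same size, but the entropy jumps.

Three questions remain open. First, Theorem 1 applies to the ensemble at $\alpha=4.2$ simulated in Ref. [7], where $\lambda_2\approx1.39$ at the threshold, but Theorem 2 does not. Its proof uses the fact that the planted solution is uniform in its cluster. Second, we have proved continuity only. To obtain a continuous derivative, one would want the Bethe formula to be exact on an interval below $z_K$. Third, we do not know whether triply satisfied clauses alone produce collective freezing.
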